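# A radial reduction of monotone variational inequalities with a Slater point to unconstrained monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a maximal monotone operator on a Banach space, whose domain has a known interior point, can be replaced by an everywhere defined maximal monotone operator with linear growth and the same zeros. The new operator is evaluated by bisection along a ray. For a variational inequality in a Hilbert space with a Lipschitz operator and a feasible set with Lipschitz normal, it is point-to-point and Lipschitz on bounded sets.

We derive two explicit methods for solvable problems in Hilbert spaces, which use no projections and evaluate the operator only at feasible points. The first converges weakly without continuity or boundedness assumptions. With suitable parameters, its complexity for the weak gap is optimal up to a logarithm and involves the size of the operator only near the interior point. Under the Lipschitz assumptions, the second converges strongly and its gap is $O(1/k)$.

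**Keywords:** Maximal monotone operators, Monotone variational inequalities, Projection-free methods, Radial duality, Slater point.

**Mathematics Subject Classification:** 47H05, 47J20, 65K15, 90C33.

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a closed convex set $C\subseteq\mathcal H$ and a monotone, possibly point-to-set, operator $T$ with domain in $C$. The problem VIP$(T,C)$ asks for $x^*\in C$ and $u^*\in T(x^*)$ such that $\langle u^*,x-x^*\rangle\ge0$ for all $x\in C$. With $N_C$ denoting the normal cone, it reads

$$0\in A(x^*),\qquad A:=T+N_C. \tag{1}$$

We write $S$ for the set of zeros of $A$, and assume that $A$ is maximal monotone. This holds, for instance, when $T$ is point-to-point and continuous on $C$ [16, Theorem 3].

Classical methods, such as Korpelevich's [8], project onto $C$ at every iteration. Suppose that

$$C=\{x\in\mathcal H: g(x)\le0\} \tag{2}$$

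with $g$ convex and continuous. Then each projection is itself a convex program. For strongly monotone $T$, Fukushima [5] projected instead onto a halfspace containing $C$.

Bello Cruz and Iusem [2] reached plain monotonicity with the help of a Slater point, that is, a point $w$ with $g(w)<0$. Their method combines a finite loop of halfspace projections, a forward step and averaging. It converges weakly when $S\ne\emptyset$, $T$ is continuous and monotone on the whole space, and $T$ and $\partial g$ are bounded on bounded sets.

Later work has provided rates. Zhang, He and Muehlebach [20] find weak $\varepsilon$-solutions in $O(\varepsilon^{-2})$ iterations. For Lipschitz operators and smooth constraints, Wu, Luo and Ouyang [17] need $O(\varepsilon^{-1})$ operator evaluations. Like [2], these methods evaluate $T$ at infeasible points. Díaz Millán [4] keeps the evaluations feasible by a correction towards a Slater point, and obtains strong convergence for point-to-set operators.

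Each of these results concerns a particular algorithm. We ask whether the Slater point can remove the constraints from the problem itself, without destroying monotonicity.

### 1.1 Removing the constraints

The usual unconstrained forms of (1) are the natural map $x-P_C(x-\alpha T(x))$ and Robinson's normal map $\alpha T(P_Cx)+x-P_Cx$ [14]. Both require the projection $P_C$, and neither is monotone in general (see [21]). For example, take $T(x)=(x_2,-x_1)$ and $C=\{x\in\mathbb R^2:x_2\le0\}$. On suitable open halfplanes the two maps equal $(\alpha x_2,x_2)$ and $(0,x_2-\alpha x_1)$, and these are not monotone for any $\alpha>0$.

Penalty and Lagrangian formulations preserve monotonicity, but they need $T$ to be monotone outside $C$. The Yosida regularization $(A^{-1}+\alpha I)^{-1}$ is monotone, is defined everywhere and has the right zeros. However, each of its values requires the solution of another variational inequality on $C$.

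For convex minimization, the radial duality of Renegar [13] and Grimmer [6] uses an interior point to produce an unconstrained convex problem whose objective is evaluated by a line search. That construction rests on the values of the objective function, which a monotone operator does not have. Mhammedi [10] uses the gauge of $C$ in a related way to transfer regret bounds in online optimization.

### 1.2 The new method

Translate the interior point to the origin and fix any $\delta>0$. We rescale each point of the graph of $A$ according to the rule

$$(p,u)\ \longmapsto\ \frac{(p,u)}{\sqrt{1-\langle u,p\rangle/\delta}}, \tag{3}$$

and discard the points with $\langle u,p\rangle\ge\delta$. The result is the graph of an operator $R$, which we call the *radial regularization* of $A$.

Our main result, Theorem 1, states that $R$ is maximal monotone, is defined everywhere, has linear growth and has the same zeros as $A$. It holds for every maximal monotone $A$ with $0\in\operatorname{int}\operatorname{dom}A$, in every Banach space.

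Theorem 2 concerns (1) with Lipschitz $T$ and a feasible set with Lipschitz normal. In this case $R$ is point-to-point and Lipschitz on bounded sets, so the variational inequality becomes a monotone equation in the same variables.

Evaluating $R$ is a one-dimensional problem. For the set (2) and $T$ defined on $C$, a finite bisection solves it to any accuracy, using values and subgradients of $g$ and values of $T$ at feasible points. Methods for unconstrained monotone problems can then be applied to $R$. We carry this out for two of them, assuming $S\neq\emptyset$.

- The averaged forward method converges weakly (Theorem 3). In contrast with [2], $T$ may be point-to-set, unbounded on bounded sets and undefined outside $C$, and no bound on $\partial g$ is needed.
- With a suitable constant step, its weak gap after $N$ iterations is at most $16MD^2/(r\sqrt N)$, for $N\ge(64D/r)^2$ (Theorem 4). Here $D\ge r$ bounds the norm of a solution, and $M$ bounds $A$ only on the ball of radius $r$ around the interior point. Up to the logarithmic cost of the bisection, no deterministic method with feasible output does better in infinite dimension, even for constant $T$.
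- Under the assumptions of Theorem 2, an anchored extragradient method converges strongly through feasible points, and its strong gap is $O(1/k)$ (Theorem 5). It uses no Lipschitz constant. Unlike the rate in [17], this one does not cover corners of $C$.

Several ingredients are known. The identity in Lemma 2 underlies the homogeneous model of Andersen and Ye [1]. It expresses a projective invariance that is classical in infinitesimal rigidity [7]. The averaging argument is due to Bruck [3] and Passty [12]. The anchored scheme and its Lyapunov function come from Lee and Kim [9], following Yoon and Ryu [19]. The lower bound adapts the construction of Nemirovski and Yudin [11]. To our knowledge, the operator $R$, its properties and the resulting reduction are new.

Section 2 collects the tools we need. Section 3 studies $R$. The algorithms are stated in Section 4 and analyzed in Section 5.

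## 2 Preliminary results

Let $X$ be a real Banach space with dual $X^*$. We write $G(A)$ for the graph of $A$ and $B_r$ for the closed ball of radius $r$ centered at the origin. Our standing assumption is the following.

**(H)** $A:X\to\mathcal P(X^*)$ is maximal monotone and $0\in\Omega:=\operatorname{int}\operatorname{dom}A$.

**Proposition 1.** *Under (H):*

*i) $\Omega$ is convex, $\operatorname{dom}A\subseteq\overline\Omega$, and $A$ is locally bounded on $\Omega$.*

*ii) The values of $A$ are convex. If $(p_i,u_i)$ is a bounded net in $G(A)$, $p_i\to p$ in norm and $u_i\to u$ in the weak-star topology, then $u\in A(p)$.*

*iii) If $u\in A(p)$ and $\langle n,q-p\rangle\le0$ for all $q\in\operatorname{dom}A$, then $u+n\in A(p)$.*

*Proof.* For (i), see [15]. In (ii) and (iii), the pairs in question are monotonically related to $G(A)$, so they belong to it by maximality. □

By (i), $sp\in\Omega$ whenever $p\in\operatorname{dom}A$ and $0\le s<1$. Also by (i), we can fix $r,M>0$ such that

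$$B_r\subseteq\operatorname{dom}A,\qquad \|u\|\le M\quad\text{for all }p\in B_r,\ u\in A(p). \tag{4}$$

The next estimate is standard.

**Lemma 1.** *For all $(p,u)\in G(A)$,*

$$\langle u,p\rangle\ge-M\|p\|\qquad\text{and}\qquad r\|u\|\le\langle u,p\rangle+M(\|p\|+r).$$

*Proof.* For $q\in B_r$ and $\zeta\in A(q)$, monotonicity gives $\langle u,q\rangle\le\langle u,p\rangle-\langle\zeta,p-q\rangle$. Take $q=0$ for the first inequality, and the supremum over $q\in B_r$ for the second. □

**Lemma 2.** *For all $(p,u),(p',u')\in X\times X^*$ and $t,t'\in\mathbb R$,*

$$\langle tu-t'u',tp-t'p'\rangle=tt'\langle u-u',p-p'\rangle+(t-t')\big(t\langle u,p\rangle-t'\langle u',p'\rangle\big).$$

*Proof.* Both sides equal $t^2\langle u,p\rangle+t'^2\langle u',p'\rangle-tt'(\langle u,p'\rangle+\langle u',p\rangle)$. □

**Lemma 3.** *Let $a_k,c_k\ge0$ and $\lambda_k\in[0,1]$ satisfy $a_{k+1}\le(1-\lambda_k)a_k+\lambda_ks_k+c_k$. If $\sum\lambda_k=\infty$, $\limsup s_k\le0$ and $\sum c_k<\infty$, then $a_k\to0$.*

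*Proof.* See Lemma 2.5 in [18]. □

## 3 The radial regularization

Fix $\delta>0$ and put $\varphi(t):=\delta(t-1/t)$ for $t>0$. Then $\varphi(1)=0$ and

$$(t-t')(\varphi(t)-\varphi(t'))\ge\delta(t-t')^2. \tag{5}$$

**Definition 1.** *The radial regularization $R$ of $A$ is defined as follows: $v\in R(x)$ if and only if there exist $t>0$ and $(p,u)\in G(A)$ such that*

$$x=tp,\qquad v=tu,\qquad\langle u,x\rangle=\varphi(t). \tag{6}$$

The last equation is equivalent to $\langle u,p\rangle=\delta(1-t^{-2})$, so this definition agrees with (3).

**Theorem 1.** *Assume (H). Then:*

*i) $\operatorname{dom}R=X$.*

*ii) The number $t$ in (6) depends only on $x$. Denoting it by $t(x)$, we have*

$$\langle v-v',x-x'\rangle\ge\delta\,(t(x)-t(x'))^2\qquad\forall\,(x,v),(x',v')\in G(R). \tag{7}$$

*iii) For all $(x,v)\in G(R)$,*

$$t(x)\le1+\max\Big\{\frac M\delta,\frac1r\Big\}\|x\|,\qquad\frac1{t(x)}\le1+\frac M\delta\|x\|, \tag{8}$$

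$$r\|v\|\le(\delta+Mr)\,t(x)+M\|x\|. \tag{9}$$

*In particular, $R$ has linear growth and $t(\cdot)$ is continuous.*

*iv) $R$ is maximal monotone and $R^{-1}(0)=A^{-1}(0)$.*

*Proof.* i) Fix $x\in X$. For $s>0$, consider the convex subset of $\mathbb R$

$$\Psi(s):=\{\langle u,x\rangle+\delta(s-1/s):u\in A(sx)\}.$$

If $0\in\Psi(s)$, then (6) holds with $t=1/s$. We look for such an $s$.

By (4), $\Psi(s)$ is a nonempty set of negative numbers for small $s$. By Lemma 1, it contains no negative number for large $s$. Write $\{s>0:sx\in\Omega\}=(0,\bar s)$ with $\bar s\le\infty$, and let

$$s^*:=\sup\{s\in(0,\bar s):\Psi(s)\text{ contains a negative number}\}\in(0,\infty).$$

Take $s_j\to s^*$ and $u_j\in A(s_jx)$ giving negative elements of $\Psi(s_j)$. Then $\langle u_j,s_jx\rangle<\delta$, so $\{u_j\}$ is bounded by Lemma 1. By Proposition 1(ii), a weak-star cluster point $u$ of $\{u_j\}$ lies in $A(s^*x)$. It gives a nonpositive element of $\Psi(s^*)$.

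We now find a nonnegative element. If $s^*<\bar s$, repeat the argument with $s_j\downarrow s^*$ and arbitrary $u_j\in A(s_jx)$, using the local boundedness of $A$ at $s^*x$.

If $s^*=\bar s$, then $s^*x\notin\Omega$, so some $n\in X^*$ satisfies $\langle n,q\rangle<\langle n,s^*x\rangle$ for all $q\in\Omega$. Taking $q=0$ gives $\langle n,x\rangle>0$. By Proposition 1(i) and (iii), $u+\lambda n\in A(s^*x)$ for all $\lambda\ge0$, so $\Psi(s^*)$ is unbounded above.

In both cases $0\in\Psi(s^*)$ by convexity.

ii) Let $(x,v)$ and $(x',v')$ satisfy (6) with factors $t$ and $t'$. Since $t\langle u,p\rangle=\varphi(t)$, Lemma 2 and (5) give

$$\langle v-v',x-x'\rangle=tt'\langle u-u',p-p'\rangle+(t-t')(\varphi(t)-\varphi(t'))\ge\delta(t-t')^2.$$

In particular, $x=x'$ forces $t=t'$.

iii) If $\|p\|>r$, then $t<\|x\|/r$. Otherwise $\varphi(t)\le M\|x\|$ by (4). Since $\varphi(t)\ge\delta(t-1)$ for $t\ge1$, the first bound in (8) follows.

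By Lemma 1, $-\varphi(t)\le M\|x\|$. Since $-\varphi(t)\ge\delta(1/t-1)$ for $t\le1$, the second bound follows.

For (9), multiply the second inequality of Lemma 1 by $t$ and use $\langle u,p\rangle<\delta$. Continuity of $t(\cdot)$ follows from (7), because $R$ is bounded on bounded sets.

iv) In (6), $v=0$ if and only if $u=0$, and then $t=1$ and $x=p$. Hence the zeros coincide.

By (7), $R$ is monotone. Let $(x,v)$ be monotonically related to $G(R)$, and put $t=t(x)$. The set

$$R(x)=\{tu:u\in A(x/t),\ \langle u,x\rangle=\varphi(t)\}$$

is nonempty, convex and weak-star compact. If $v\notin R(x)$, there is therefore $h\in X$ with $\langle v',h\rangle<\langle v,h\rangle$ for all $v'\in R(x)$.

Choose $v_j\in R(x+h/j)$. Then $\langle v_j-v,h\rangle\ge0$, and $\{v_j\}$ is bounded. Let $v'$ be a weak-star cluster point. By continuity of $t(\cdot)$ and Proposition 1(ii), we can pass to the limit in (6), obtaining $v'\in R(x)$. But $\langle v',h\rangle\ge\langle v,h\rangle$, a contradiction. □

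From now on $X=\mathcal H$. We next consider $A=T+N_C$ with $T$ point-to-point, and define

$$K:=\{p\in\operatorname{dom}A:\langle T(p),p\rangle<\delta\}.$$

Since $B_r\subseteq C$, every $\nu\in N_C(p)$ satisfies $\langle\nu,p\rangle\ge r\|\nu\|$. It follows that the point $p$ in (6) always lies in $K$. It also follows that every nonzero normal is a positive multiple of a *normalized normal*, meaning an $n\in N_C(p)$ with $\langle n,p\rangle=1$. Such an $n$ satisfies $\|n\|\le1/r$.

We will use two regularity assumptions.

**(L1)** $T$ is point-to-point, and Lipschitz on bounded subsets of $K$.

**(L2)** Each $p\in K\cap\operatorname{bd}C$ has a unique normalized normal $n(p)$, and $n(\cdot)$ is Lipschitz on bounded subsets of $K\cap\operatorname{bd}C$.

Assumption (L2) holds for the set (2) if $g(0)<0$ and $\nabla g$ is Lipschitz on bounded sets. Indeed, $n(p)=\nabla g(p)/\langle\nabla g(p),p\rangle$, and the denominator is at least $-g(0)$.

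In finite dimension, (L1) holds whenever $T$ is locally Lipschitz on $\operatorname{dom}A$, even if it blows up at the boundary of that set. To see this, note that $T$ is bounded on $K\cap B_\rho$ by Lemma 1. By Proposition 1(ii), the closure of $K\cap B_\rho$ is then a compact subset of $\operatorname{dom}A$.

**Theorem 2.** *Let $A=T+N_C$ satisfy (H), with $T$ point-to-point.*

*i) Under (L1) and (L2), $R$ is point-to-point and Lipschitz on bounded sets. If in addition $K$ is bounded, $R$ is Lipschitz on $\mathcal H$.*

*ii) If some $p\in K\cap\operatorname{bd}C$ has two distinct normalized normals, then $R$ is not point-to-point.*

*Proof.* i) Let $t=t(x)$ and $p=x/t$. By (6),

$$R(x)=tT(p)+\mu\,n(p),\qquad\mu:=\varphi(t)-\langle T(p),x\rangle\ge0, \tag{10}$$

where $\mu=0$ and the last term is absent if $p\in\operatorname{int}C$. Thus $R$ is point-to-point.

Fix $\rho>0$. On $K\cap B_\rho$, let $\Gamma$ bound $\|T\|$, and let $L$ and $\Lambda$ be Lipschitz constants of $T$ and $n(\cdot)$. Consider $x,x'$ whose associated points $p,p'$ lie in $B_\rho$, and put

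$$d:=\|x-x'\|+\rho|t-t'|.$$

Since $t(p-p')=x-x'-(t-t')p'$, we have $t\|p-p'\|\le d$. Hence

$$\|tT(p)-t'T(p')\|\le Ld+\Gamma|t-t'|,$$

$$|\langle T(p),x\rangle-\langle T(p'),x'\rangle|\le L\rho d+\Gamma\|x-x'\|.$$

Next, $t^{-2}=1-\langle u,p\rangle/\delta\le1+\Gamma\rho/\delta$, and the same holds for $t'$. Therefore $|\varphi(t)-\varphi(t')|\le(2\delta+\Gamma\rho)|t-t'|$, and so

$$|\mu-\mu'|\le2\delta|t-t'|+(\Gamma+L\rho)d.$$

Moreover, $\mu\le t(\delta+\Gamma\rho)$. If $\mu$ and $\mu'$ are both positive, we get

$$\|\mu n(p)-\mu'n(p')\|\le|\mu-\mu'|/r+(\delta+\Gamma\rho)\Lambda d.$$

If one of them vanishes, the first term on the right already suffices.

Adding these estimates gives $\|R(x)-R(x')\|\le c_1\|x-x'\|+c_2|t-t'|$, where

$$c_1:=L+\frac{\Gamma+L\rho}r+(\delta+\Gamma\rho)\Lambda,\qquad c_2:=c_1\rho+\Gamma+\frac{2\delta}r.$$

By (7) and the arithmetic-geometric mean inequality,

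$$c_2|t-t'|\le\frac12\|R(x)-R(x')\|+\frac{c_2^2}{2\delta}\|x-x'\|.$$

Consequently,

$$\|R(x)-R(x')\|\le(2c_1+c_2^2/\delta)\|x-x'\|.$$

By (8), a single $\rho$ serves for all $x$ in a bounded set. If $K$ is bounded, a single $\rho$ serves for all $x$.

ii) Let $n\ne n'$ be normalized normals at $p$. For small $\lambda>0$, the vectors $T(p)+\lambda n$ and $T(p)+\lambda n'$ have the same inner product with $p$, and it is less than $\delta$. By (3), they give two different values of $R$ at one point. □

## 4 Two radial algorithms

The algorithms access $A$ only through the following oracle.

**(O)** Given $p\in\operatorname{dom}A$, the oracle returns some $u\in A(p)$. Given $p\notin\operatorname{dom}A$, it returns some $n$ such that $\langle n,p\rangle=1$ and $\langle n,q\rangle\le1$ for all $q\in\operatorname{dom}A$.

Suppose that $T$ is defined on the set (2) and $g(0)<0$. If $g(p)\le0$, the oracle can return any element of $T(p)$. Otherwise it can return $\nu/\langle\nu,p\rangle$ with $\nu\in\partial g(p)$.

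Fix $u^0\in A(0)$. Given $z\in\mathcal H$ and $s>0$ with $sz\in\operatorname{dom}A$, let $u_s$ be the oracle's answer at $sz$, and put

$$\psi_s:=\langle u_s,z\rangle-\varphi(1/s).$$

We call $s$ *short* if $sz\in\operatorname{dom}A$ and $\psi_s\le0$, and *long* otherwise.

**Inner loop** (input $z\in\mathcal H$ and a tolerance $\eta>0$)

Set $a:=0$ and $b:=2+|\langle u^0,z\rangle|/\delta$, and call the oracle at $bz$. Repeatedly take $s:=(a+b)/2$, and set $a:=s$ if $s$ is short and $b:=s$ if it is long. Stop when

$$a>0\qquad\text{and}\qquad(\delta+|\psi_a|)\Big(\frac1a-\frac1b\Big)\le\eta. \tag{11}$$

If $bz\in\operatorname{dom}A$, put $\omega:=|\psi_a|/(|\psi_a|+\psi_b)$ and

$$v:=\frac{1-\omega}a\,u_a+\frac\omega b\,u_b,\qquad t:=\frac{1-\omega}a+\frac\omega b. \tag{12}$$

Otherwise, with $n$ the oracle's answer at $bz$, put

$$v:=\frac1a\,u_a+|\psi_a|\,n,\qquad t:=\frac1a. \tag{13}$$

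Return $v$, $t$ and $a$.

The first algorithm is the averaged forward method for $R$.

**Algorithm A**

*Initialization step.* Fix $\theta>0$ and positive stepsizes $\beta_k$. Set $z^0:=0$.

*Iterative step.* Obtain $v^k$ and $t_k$ from the inner loop at $z^k$, with tolerance $\theta\beta_k$. Set

$$z^{k+1}:=z^k-\beta_kv^k,\qquad x^{k+1}:=\frac{\sum_{j=0}^k\beta_jz^j}{\sum_{j=0}^k\beta_jt_j}. \tag{14}$$

The second is an anchored extragradient method for $R$, which adjusts its own stepsize.

**Algorithm B**

*Initialization step.* Fix $\theta,\alpha_0>0$, and write $\lambda_k:=1/(k+1)$ and $\xi_k:=\theta/(k+1)^2$. Set $\alpha:=\alpha_0$, $k:=0$ and $y^0:=v^0:=0$.

*Iterative step.* Compute

$$\hat y^k:=(1-\lambda_k)(y^k-\alpha v^k),\qquad y^{k+1}:=(1-\lambda_k)y^k-\alpha\hat v^k. \tag{15}$$

Here $\hat v^k$ and $v^{k+1}$ denote the vectors returned by the inner loop at $\hat y^k$ and $y^{k+1}$, with tolerance $\xi_k^2/\alpha$. Test whether

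$$\alpha\|v^{k+1}-\hat v^k\|\le\tfrac12\|y^{k+1}-\hat y^k\|+3\xi_k. \tag{16}$$

If so, accept the step and set $x^{k+1}:=a\,y^{k+1}$, where $a$ was returned together with $v^{k+1}$. If not, halve $\alpha$ and restart from $k=0$.

## 5 Convergence analysis of Algorithms A and B

We begin by showing that the inner loop is finite and approximates $R$, with no assumption beyond (H).

**Proposition 2.** *The inner loop stops after $O\big(\log(2+(M/\delta+1/r)\|z\|+\delta/\eta)\big)$ oracle calls, with an absolute constant. Its output has the following properties.*

*i) The points $az$ and $z/t$ lie in $\operatorname{dom}A$, and both $1/a$ and $t$ are within $\eta/\delta$ of $t(z)$.*

*ii) $r\|v\|\le(\delta+Mr)t+M\|z\|$.*

*iii) $\langle v,z-q\rangle\ge\langle\zeta,z-tq\rangle+\delta(t-1)^2-\eta$ for all $(q,\zeta)\in G(A)$.*

*iv) $\langle v-v',z-x'\rangle\ge-\eta$ for all $(x',v')\in G(R)$.*

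*Proof.* Let $s^*:=1/t(z)$. There is $u^*\in A(s^*z)$ with $\langle u^*,z\rangle=\varphi(1/s^*)$, and $sz\in\operatorname{dom}A$ for $0<s\le s^*$. Monotonicity gives $(s-s^*)\psi_s>0$ whenever $s\ne s^*$ and $sz\in\operatorname{dom}A$. Hence short values are at most $s^*$, and long values are at least $s^*$.

The initial $b$ is long, because $\langle u_b,z\rangle\ge\langle u^0,z\rangle$ if $bz\in\operatorname{dom}A$. Thus $a\le s^*\le b$ throughout.

Once $b-a\le s^*/2$, we have $1/a\le2t(z)$, and Lemma 1 gives $|\psi_a|\le2\delta t(z)+M\|z\|$. The product in (11) is then at most

$$2t(z)^2\big(\delta+2\delta t(z)+M\|z\|\big)(b-a).$$

Each step halves $b-a$, so the bound on the number of calls follows from (8).

i) The numbers $1/a$, $t$ and $t(z)$ lie in $[1/b,1/a]$, an interval of length at most $\eta/\delta$. The point $az$ lies in $\operatorname{dom}A$ because $a$ is short. In case (13), $z/t=az$. In case (12), $z/t$ lies on the segment from $0$ to $bz\in\operatorname{dom}A$.

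ii) Write $t_s:=1/s$. By Lemma 1,

$$r\|t_su_s\|\le\psi_s+(\delta+Mr)t_s+M\|z\|.$$

In case (12), average over $s=a,b$ with weights $1-\omega$ and $\omega$, noting that $(1-\omega)\psi_a+\omega\psi_b=0$. In case (13), use $r\|n\|\le1$ and $\psi_a+|\psi_a|=0$.

iii) and iv) We claim that, for all $(q,\zeta)\in G(A)$ and $\tau>0$,

$$\langle v,z-\tau q\rangle\ge\tau\langle\zeta,z-tq\rangle+(t-\tau)\varphi(\tau)+\delta(t-\tau)^2-\eta. \tag{17}$$

By the monotonicity of $A$ and (5),

$$\begin{aligned}\langle t_su_s,z-\tau q\rangle&=\tau\langle u_s,z-t_sq\rangle+(t_s-\tau)(\varphi(t_s)+\psi_s)\\&\ge\tau\langle\zeta,z-t_sq\rangle+(t_s-\tau)\varphi(\tau)+\delta(t_s-\tau)^2+(t_s-\tau)\psi_s.\end{aligned}$$

In case (12), average as before and use the convexity of the square. The last terms average to $-(1-\omega)|\psi_a|(t_a-t_b)\ge-\eta$.

In case (13), take $s=a$ and add the inequality $|\psi_a|\langle n,z-\tau q\rangle\ge|\psi_a|(t_b-\tau)$. The terms containing $\psi_a$ sum to $-|\psi_a|(t_a-t_b)\ge-\eta$. This proves (17).

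Taking $\tau=1$ gives (iii). For (iv), write $(x',v')=(\tau q,\tau\zeta)$ with $\tau\langle\zeta,q\rangle=\varphi(\tau)$. The first two terms on the right of (17) then sum to $\langle v',z-x'\rangle$. □

In Algorithm A, $x^{k+1}$ is a convex combination of the points $z^j/t_j\in\operatorname{dom}A$. For problem (1), it therefore belongs to $C$.

**Theorem 3.** *Assume (H), $S\ne\emptyset$, $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. Then the sequence $\{x^k\}$ generated by Algorithm A converges weakly to a point of $S$.*

*Proof.* By Proposition 2(iii), for every $(q,\zeta)\in G(A)$,

$$\begin{aligned}\|z^{k+1}-q\|^2\le{}&\|z^k-q\|^2-2\beta_k\langle\zeta,z^k-t_kq\rangle\\&-2\beta_k\delta(t_k-1)^2+\beta_k^2(\|v^k\|^2+2\theta).\end{aligned} \tag{18}$$

Take $q\in S$ and $\zeta=0$. By Proposition 2(i)–(ii) and (8), there is a constant $c$ with $\|v^k\|^2+2\theta\le c(1+\|z^k-q\|^2)$. Hence

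$$1+\|z^{k+1}-q\|^2\le(1+c\beta_k^2)(1+\|z^k-q\|^2).$$

So $\{z^k\}$ and $\{v^k\}$ are bounded, and the last term of (18) is summable. It follows that $\|z^k-q\|$ converges for every $q\in S$, and that $\sum\beta_k(t_k-1)^2<\infty$.

Let $\sigma_k:=\sum_{j\le k}\beta_j$ and $\tau_k:=\sum_{j\le k}\beta_jt_j$. The Cauchy–Schwarz inequality gives $|\tau_k-\sigma_k|=O(\sqrt{\sigma_k})$, so $\tau_k/\sigma_k\to1$. Thus $\{x^k\}$ is bounded and

$$x^{k+1}-\frac1{\sigma_k}\sum_{j\le k}\beta_jz^j\to0. \tag{19}$$

Sum (18) for an arbitrary $(q,\zeta)\in G(A)$ and divide by $2\tau_k$. This gives $\limsup\langle\zeta,x^k-q\rangle\le0$. By maximality of $A$, every weak cluster point of $\{x^k\}$ lies in $S$.

Let $\hat x$ and $\tilde x$ be two such points. Since $\|z^k-\hat x\|^2-\|z^k-\tilde x\|^2$ converges, so does $\langle z^k,\hat x-\tilde x\rangle$. By (19), $\langle x^k,\hat x-\tilde x\rangle$ converges too. Its limit equals both $\langle\hat x,\hat x-\tilde x\rangle$ and $\langle\tilde x,\hat x-\tilde x\rangle$, so $\hat x=\tilde x$. □

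For complexity we use the restricted weak gap

$$\operatorname{gap}_D(x):=\sup\{\langle\zeta,x-q\rangle:(q,\zeta)\in G(A),\ q\in B_D\}.$$

**Theorem 4.** *i) Assume (H), (4), $D\ge r$ and $S\cap B_D\ne\emptyset$, and let $N\ge(64D/r)^2$. Run Algorithm A with $\delta=MD$, $\theta=(MD/r)^2$ and $\beta_k\equiv\beta:=r/(8M\sqrt N)$. Then $x^N$ is obtained with $O(N\log N)$ oracle calls, and*

$$\operatorname{gap}_D(x^N)\le\frac{16MD^2}{r\sqrt N}.$$

*ii) Let $\dim\mathcal H=\infty$, $D\ge3r$ and $N\ge(D/r)^2$. Consider any deterministic method that makes $N$ calls to (O) and always returns a point $x\in\operatorname{dom}A$. There are a problem (1) with constant $T$, satisfying (H), (4) and $S\cap B_D\ne\emptyset$, and valid oracle answers, for which*

$$\operatorname{gap}_D(x)\ge\frac{MD^2}{8r\sqrt{N+1}}.$$

*Proof.* i) Suppose that $\|z^k\|\le3D$. Proposition 2(ii) gives $r\|v^k\|\le MD(2t_k+3)$. Since $(2t_k+3)^2\le8(t_k-1)^2+50$ and $\sqrt N\ge D/r$,

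$$\beta^2(\|v^k\|^2+2\theta)\le\frac{D^2}{64N}\big(8(t_k-1)^2+52\big)\le\beta\delta(t_k-1)^2+\frac{D^2}N.$$

Thus (18) yields

$$\|z^{k+1}-q\|^2\le\|z^k-q\|^2-2\beta\langle\zeta,z^k-t_kq\rangle-\beta\delta(t_k-1)^2+\frac{D^2}N. \tag{20}$$

Take $q\in S\cap B_D$ and $\zeta=0$. By induction, $\|z^k-q\|^2\le D^2(1+k/N)$ and $\|z^k\|\le3D$ for all $k\le N$. Hence (20) holds for all $k<N$, and summing it gives

$$\frac1N\sum_{k<N}(t_k-1)^2\le\frac{2D^2}{\beta\delta N}=\frac{16D}{r\sqrt N}\le\frac14.$$

Therefore $\sum_{k<N}t_k\ge N/2$. Summing (20) for an arbitrary $(q,\zeta)\in G(A)$ with $q\in B_D$ now gives

$$\langle\zeta,x^N-q\rangle\le\frac{D^2}{\beta\sum_{k<N}t_k}\le\frac{16MD^2}{r\sqrt N}.$$

Finally, $(M/\delta+1/r)\|z^k\|$ and $\delta/(\theta\beta)$ are at most $8\sqrt N$. By Proposition 2, each inner loop takes $O(\log N)$ calls.

ii) Fix a unit vector $f_0$ and let $T\equiv-Mf_0$. The feasible set will be

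$$C:=\{p\in B_D:\langle m_i,p\rangle\le1,\ 1\le i\le N+1\},\qquad m_i:=\frac2Df_0+\frac1{2r}f_i,$$

where $f_0,\dots,f_{N+1}$ are orthonormal. Since $\|m_i\|<1/r$, we have $B_r\subseteq\operatorname{int}C$, so (H) and (4) hold. A solution exists because $C$ is weakly compact.

At the $k$-th query $p^k$, choose $f_k$ orthogonal to $f_0,\dots,f_{k-1}$ and to $p^1,\dots,p^k$. Answer as follows:

- if $p^k\notin B_D$, return $p^k/\|p^k\|^2$;
- otherwise, if $\langle m_i,p^k\rangle>1$ for some $i\le k$, return $m_i/\langle m_i,p^k\rangle$;
- otherwise, return $-Mf_0$.

These answers remain valid, because $\langle m_j,p^k\rangle=\langle m_k,p^k\rangle$ for all $j>k$.

Choose $f_{N+1}$ orthogonal to the earlier $f_i$, to all queries and to the output $x$. Then $x\in C$ implies $\langle f_0,x\rangle\le D/2$. Put $h:=D^2/(8r\sqrt{N+1})\le D/8$ and

$$q:=\Big(\frac D2+h\Big)f_0-\frac D{2\sqrt{N+1}}\sum_{i=1}^{N+1}f_i.$$

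We have $\|q\|\le D$ and $\langle m_i,q\rangle=1$ for all $i$. Hence $q\in C$, and $\langle T(q),x-q\rangle\ge Mh$. □

Our last result exploits the Lipschitz continuity of $R$.

**Theorem 5.** *Let $A=T+N_C$ satisfy (H), (L1) and (L2), and let $S\ne\emptyset$. Then:*

*i) Algorithm B restarts finitely many times.*

*ii) There is a constant $c$ such that every accepted iterate $x^k$ belongs to $C$ and satisfies*

$$\langle T(x^k),x^k-q\rangle\le\frac{c\,(1+\|q\|)}k\qquad\forall\,q\in C.$$

*Step $k$ takes $O(\log(k+2))$ oracle calls.*

*iii) After the last restart, $\{x^k\}$ converges strongly to $x^*:=P_S(0)$.*

*Proof.* Put $D:=\|x^*\|$. We first estimate the accepted steps of a run with fixed $\alpha$. Define

$$V_k:=2\alpha k\langle v^k,y^k\rangle+\alpha^2k^2\|v^k\|^2,\qquad e^k:=\alpha(v^{k+1}-\hat v^k),\qquad\Delta^k:=y^{k+1}-y^k.$$

By (15), $y^k=-(k+1)(\Delta^k+\alpha\hat v^k)$ and $y^{k+1}=-k\Delta^k-(k+1)\alpha\hat v^k$. Substituting and completing squares, we obtain

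$$V_{k+1}-V_k=-2\alpha k(k+1)\langle v^{k+1}-v^k,\Delta^k\rangle+(k+1)^2\big(\|e^k\|^2-\|y^{k+1}-\hat y^k\|^2\big). \tag{21}$$

The first term on the right vanishes for $k=0$. For $k\ge1$, apply Proposition 2(iv) at $y^k$ and at $y^{k+1}$, both times with $x'=(y^k+y^{k+1})/2$, and add. This gives

$$\alpha\langle v^{k+1}-v^k,\Delta^k\rangle\ge-2(\xi_{k-1}^2+\xi_k^2)\ge-4\theta^2/k^4.$$

So the first term is at most $16\theta^2/k^2$.

By (16), $2\|e^k\|^2\le\|y^{k+1}-\hat y^k\|^2+36\xi_k^2$. Summing (21) therefore yields

$$V_k+\sum_{j<k}(j+1)^2\|e^j\|^2\le52\theta^2\,\frac{\pi^2}6\le86\theta^2.$$

Since $R(x^*)=0$, Proposition 2(iv) also gives

$$\alpha\langle v^k,y^k-x^*\rangle\ge-\xi_{k-1}^2\qquad(k\ge1). \tag{22}$$

Hence $V_k\ge\|\alpha kv^k+x^*\|^2-D^2-2\theta^2$. Combining the two bounds on $V_k$, we get

$$\alpha k\|v^k\|\le2D+10\theta,\qquad\sum_{j<k}(j+1)^2\|e^j\|^2\le(D+10\theta)^2. \tag{23}$$

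By the Cauchy–Schwarz inequality, $\sum_{j<k}\|e^j\|\le2(D+10\theta)$.

Next, $y^{k+1}+\alpha v^{k+1}=(1-\lambda_k)y^k+e^k$. Subtract $x^*$, take squared norms and use (22) to obtain

$$\|y^{k+1}-x^*\|\le\|(1-\lambda_k)y^k-x^*\|+\|e^k\|+2\xi_k. \tag{24}$$

The first norm on the right is at most $(1-\lambda_k)\|y^k-x^*\|+\lambda_kD$. By induction,

$$\|y^k-x^*\|\le D+\sum_{j<k}(\|e^j\|+2\xi_j).$$

Thus the accepted points $y^k$ are bounded independently of $k$ and $\alpha$.

i) By the last bound and (23), the points $\hat y^k$ are uniformly bounded, including those of rejected steps. So are the vectors $\alpha\hat v^k$, by Proposition 2(i)–(ii), (8) and $\alpha\le\alpha_0$. Hence all inputs of the inner loop lie in a ball $B_\rho$ that does not depend on $k$ or $\alpha$.

By Theorem 2, $R$ has a Lipschitz constant $\ell>0$ on $B_{\rho+\theta}$. Let $v$ be returned at $z\in B_\rho$ with tolerance $\xi_k^2/\alpha$. If $v\ne R(z)$, apply Proposition 2(iv) with $x'=z+\xi_k(v-R(z))/\|v-R(z)\|$. It gives

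$$\alpha\|v-R(z)\|\le(1+\alpha\ell)\xi_k. \tag{25}$$

By (25) and the Lipschitz property, (16) holds whenever $\alpha\ell\le1/2$. So $\alpha$ never falls below $\min\{\alpha_0,1/(4\ell)\}$, and there are finitely many restarts.

ii) Let $p^k:=y^k/t(y^k)$ and $u^k:=R(y^k)/t(y^k)$, so that $u^k\in T(p^k)+N_C(p^k)$. By (8), (23) and (25), $\{p^k\}$ is bounded and $\|u^k\|=O(1/k)$. For $q\in C$,

$$\langle T(p^k),p^k-q\rangle\le\|u^k\|\,\|p^k-q\|.$$

The point $x^k=ay^k$ belongs to $K\subseteq C$, because

$$\langle T(x^k),x^k\rangle\le\langle u_a,ay^k\rangle=a\psi_a+\delta(1-a^2)<\delta.$$

By Proposition 2(i) and (8), $\|x^k-p^k\|=O(k^{-4})$. Assumption (L1) then transfers the estimate from $p^k$ to $x^k$. The number of oracle calls follows from Proposition 2.

iii) By (23) and (25), $R(y^k)\to0$. Since $R$ is maximal monotone, every weak cluster point of $\{y^k\}$ lies in $R^{-1}(0)=S$. As $x^*=P_S(0)$, we get $\limsup\langle x^*,x^*-y^k\rangle\le0$.

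Squaring (24) and using boundedness gives

$$\|y^{k+1}-x^*\|^2\le(1-\lambda_k)\|y^k-x^*\|^2+\lambda_k\big[2(1-\lambda_k)\langle x^*,x^*-y^k\rangle+\lambda_kD^2\big]+c_k,$$

with $c_k\ge0$ summable. By Lemma 3, $y^k\to x^*$. Finally, $t(y^k)\to t(x^*)=1$, so $p^k\to x^*$ and $x^k\to x^*$. □

**Remark 1.** Suppose that $T$ is point-to-point on $C$ and that the gauge $\gamma$ of $C$ is available. If $\gamma(x)>0$ and the number $\mu$ in (10) is nonnegative for $t=\gamma(x)$, then $t(x)=\gamma(x)$, and (10) gives a value of $R$ with no search. Otherwise $t(x)$ solves $\varphi(t)=\langle T(x/t),x\rangle$, which is a quadratic equation when $T$ is affine.

**Remark 2.** By Lemma 2, any positive rescaling $(p,u)\mapsto(tp,tu)$ preserves monotonicity as long as $t\langle u,p\rangle$ is nondecreasing in $t$. Two other choices are of interest.

The choice $t=1/\langle u,p\rangle$ sends the nonzero normals of $C$ to subgradients of $\gamma$. This is the passage from constraint to gauge used in [6, 13].

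Suppose instead that $T$ is point-to-point on $C$ and that $\langle T(p),p\rangle\le\delta$ there. Keep $T$ on $C$, and for $x\notin C$ set

$$\widetilde T(x):=\gamma(x)\big[T(p)+(\delta-\langle T(p),p\rangle)\,n\big],$$

where $p=x/\gamma(x)$ and $n$ is a normalized normal at $p$. Here $t\langle u,p\rangle\le\delta$ when $t=1$, and $t\langle u,p\rangle=\delta t$ when $t=\gamma(x)>1$. Hence $\widetilde T$ is a monotone extension of $T$ to the whole space, given by a closed formula with a single evaluation of $T$.
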